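\documentclass{amsart}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\hv}{\mathbf{h}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\sigmav}{\boldsymbol{\sigma}}
\newcommand{\Omegam}{\boldsymbol{\Omega}}
\newcommand{\Pim}{\boldsymbol{\Pi}}
\newcommand{\Am}{\mathbf{A}}
\newcommand{\Dm}{\mathbf{D}}
\newcommand{\Imat}{\mathbf{I}}
\newcommand{\Wm}{\mathbf{W}}
\newcommand{\Xm}{\mathbf{X}}
\newcommand{\Ym}{\mathbf{Y}}
\newcommand{\Zm}{\mathbf{Z}}
\newcommand{\Zh}{\hat{\mathbf{Z}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title[The Objective Error of Randomised Soft Impute]
{The Objective Error of Randomised Soft Impute\\Through a Single Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

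\begin{document}

\begin{abstract}
Dhanjal, Gaudel and Cl\'emen\c{c}on stated a bound on the expected change in the
matrix completion objective when one step of {\sc Soft Impute} is carried out with a
randomised Singular Value Decomposition (SVD). Their statement is false in the
generality in which it is printed. We give a short proof of it, with the same
constants and with one of its three terms deleted, under three conditions: the input
agrees with the observed entries, the thresholded matrix has at most the target rank,
and at least one power iteration is made. Counterexamples show that none of the
conditions can be dropped. The proof needs no earlier error bound for the randomised
SVD. It rests on a comparison with one projected matrix and on the mean of an inverse
chi-squared variable. We also prove a corrected bound which is free of all three
conditions.
\end{abstract}

\maketitle

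\section{Introduction}

In \emph{matrix completion} one sees some of the entries of a matrix, such as the
ratings that users have given to films, and wishes to predict the others
\cite{candes}. A standard estimator minimises the squared error on the known entries
plus a nuclear norm penalty. The \emph{Soft Impute} algorithm \cite{mazumder} computes
it by repeatedly shrinking the singular values of a filled-in matrix. To reduce the
cost, Dhanjal, Gaudel and Cl\'emen\c{c}on \cite{dhanjal} use the randomised SVD of
\cite{halko} in each step, and their main theorem bounds the effect of this
substitution on the objective. Their argument calls on three theorems of \cite{halko}
(for the spectral error, the Frobenius error and the power scheme), a fourth estimate
derived from these, the non-expansiveness of shrinkage and the Eckart--Young theorem.

Approximate shrinkage has been studied several times since. In \cite{oh} the distance
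between the exact and randomised outputs is bounded by combining a contraction
inequality with the results of \cite{halko}. Shrinkage within a subspace is used in
\cite{hsieh,yao}, and \cite{yao} controls the resulting error in the proximal objective
along the iterations. A convergence analysis in expectation for singular value
thresholding with a randomised SVD is given in \cite{bellavia}. We know of no other
proof of the theorem of \cite{dhanjal}, and of no correction to it.

Read literally, that theorem is false, so we cannot prove it word for word. We prove a
stronger inequality under three conditions, each of which is indispensable and each of
which is present in the algorithm, proof or experiments of \cite{dhanjal}. None of the
six results listed above is needed. The idea is that the randomised step solves the
same problem as the exact step, only within a subspace, and so does at least as well
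as the projection of the exact solution. It then suffices to know how far each leading
singular vector lies from the subspace.

Section \ref{sec:completion} fixes notation and Section \ref{sec:random} states the
results. The counterexamples are in Section \ref{sec:counter}, and Section
\ref{sec:conclusion} concludes. Appendix \ref{app:main} contains the whole proof of the
main theorem, and Appendix \ref{app:general} derives the unconditional bound.

\section{Matrix Completion}\label{sec:completion}

Let $\omega$ be the set of observed positions of $\Xm\in\mathbb{R}^{m\times n}$. The
operator $P_\omega$ sets all entries outside $\omega$ to zero, and
$P_\omega^\bot(\Wm)=\Wm-P_\omega(\Wm)$. For $\lambda\ge0$ the objective is
\[
 f_\lambda(\Wm)=\tfrac12\|P_\omega(\Xm)-P_\omega(\Wm)\|_F^2+\lambda\|\Wm\|_*,
\]
where $\|\cdot\|_*$ is the nuclear norm and $\|\cdot\|_F$ is the Frobenius norm, with
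inner product $\langle\cdot,\cdot\rangle$.

\subsection{Soft Impute}

Write the SVD of $\Ym\in\mathbb{R}^{m\times n}$ as $\sum_{j=1}^r\sigma_j\uv_j\vv_j^T$,
with $r=\min(m,n)$ and $\sigma_1\ge\dots\ge\sigma_r\ge0$. Shrinkage is the map
$S_\lambda(\Ym)=\sum_j(\sigma_j-\lambda)_+\uv_j\vv_j^T$. A step of Soft Impute forms
$\Ym=P_\omega(\Xm)+P_\omega^\bot(\Zm_{\rm old})$ from the current iterate and returns
$\Zm=S_\lambda(\Ym)$.

We use the standard characterisation of shrinkage \cite[Theorem 2.1]{cai}: for every
matrix $\Ym$, the matrix $\Zm=S_\lambda(\Ym)$ minimises
\[
 g(\Wm)=\tfrac12\|\Ym-\Wm\|_F^2+\lambda\|\Wm\|_*.
\]
This is the surrogate objective of \cite{mazumder}. As $g-\frac12\|\cdot\|_F^2$ is
convex, minimality implies
\begin{equation}\label{eqn:strong}
 \|\Zm-\Wm\|_F^2\le 2\bigl(g(\Wm)-g(\Zm)\bigr)\qquad\text{for all }\Wm.
\end{equation}

\section{Randomised Matrix Completion}\label{sec:random}

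Fix a target rank $k$ with $2\le k<r$ and a number $q\ge0$ of power iterations, and put
$s=2q+1$. The randomised SVD with oversampling $p=k$ draws a standard Gaussian
$\Omegam\in\mathbb{R}^{n\times2k}$ and orthonormalises the columns of
$(\Ym\Ym^T)^q\Ym\Omegam$. It returns the SVD of $\Pim\Ym$, where $\Pim$ is the
orthogonal projector onto the resulting subspace. Thus $\Pim^\bot=\Imat-\Pim$
annihilates $(\Ym\Ym^T)^q\Ym\Omegam$. The exact step, the randomised step and the error
between them are
\[
 \Zm=S_\lambda(\Ym),\qquad \Zh=S_\lambda(\Pim\Ym),\qquad
 \Delta=f_\lambda(\Zh)-f_\lambda(\Zm).
\]

\subsection{Analysis}

Let $\sigmav_{>k}=(\sigma_{k+1},\dots,\sigma_r)$ and
\[
 \tau=\|\sigmav_{>k}\|_2,\qquad
 \theta=\Bigl(1+4\sqrt{\tfrac{2r}{k-1}}\Bigr)^{1/s},\qquad
 \mu=\Bigl(\frac1{k-1}\sum_{j>k}\sigma_j^{2s}\Bigr)^{1/(2s)}.
\]
Since $\mu^s\le\sqrt{r/(k-1)}\,\sigma_{k+1}^s$, we have $\mu\le\theta\sigma_{k+1}$.
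Theorem 2 of \cite{dhanjal} asserts that for any $\Ym$,
\begin{equation}\label{eqn:claim}
 \E|\Delta|\le\lambda k(1+\theta)\sigma_{k+1}+\tfrac12\tau^2
 +k\Bigl(1+\frac{k}{k-1}\Bigr)^{1/s}\|\sigmav_{>k}\|_s .
\end{equation}
Consider the following conditions.
\begin{itemize}
\item[(A)] $P_\omega(\Ym)=P_\omega(\Xm)$. This holds at every step of Soft Impute,
 which is the situation that the theorem is meant to describe.
\item[(B)] $\sigma_{k+1}\le\lambda$, that is, $\Zm$ has rank at most $k$. This rank
 assumption is made in the course of the proof in \cite{dhanjal}.
\item[(C)] $q\ge1$. The experiments of \cite{dhanjal} run the Gaussian algorithm with
 $q\in\{2,3,5\}$.
\end{itemize}

\begin{theorem}\label{thm:main}
Under {\rm(A)}, {\rm(B)} and {\rm(C)}, inequality \eqref{eqn:claim} holds even without
its last term:
\begin{equation}\label{eqn:main}
 \E|\Delta|\le\lambda k(1+\theta)\sigma_{k+1}+\tfrac12\tau^2 .
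\end{equation}
\end{theorem}

Appendix \ref{app:main} gives the proof. If any one condition is removed then
\eqref{eqn:claim} can fail, and the next theorem takes its place.

\begin{theorem}\label{thm:general}
For all $\Xm$, $\Ym$, $\omega$, $\lambda\ge0$ and $q\ge0$,
\[
 \E|\Delta|\le\lambda k(1+\theta)\sigma_{k+1}+\tfrac12\tau^2+k\mu^2
 +\|P_\omega(\Xm-\Ym)\|_F\sqrt{\tau^2+k\mu^2}.
\]
Under {\rm(A)} the last term vanishes, and the bound then also holds if $\Zh$, or both
$\Zm$ and $\Zh$, are truncated to their $k$ largest singular values.
\end{theorem}

The quantity $k\mu^2=k(k-1)^{-1/s}\|\sigmav_{>k}\|_{2s}^2$ is at most $\sigma_{k+1}$
times the last term of \eqref{eqn:claim}, because
$\|\sigmav_{>k}\|_{2s}^2\le\sigma_{k+1}\|\sigmav_{>k}\|_s$. So under (A) alone,
\eqref{eqn:claim} is true as printed whenever $\sigma_{k+1}\le1$, and it is true at
every scale once the norm in its last term is squared.

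\section{Counterexamples}\label{sec:counter}

Two steps in the appendix of \cite{dhanjal} are invalid. The final chain of
inequalities bounds a difference of squared norms by the squared norm of the
difference, which omits a cross term. Also, Theorem 5 there loses a square, so that the
last term of \eqref{eqn:claim} has the wrong degree. If $\Xm$, $\Ym$ and $\lambda$ are
multiplied by $c>0$, that term is multiplied by $c$, while $\Delta$ and the other terms
are multiplied by $c^2$. Hence any counterexample to \eqref{eqn:main} becomes a
counterexample to \eqref{eqn:claim} for large $c$.

Each example below violates just one of (A), (B) and (C). We use matrices of the kind
shown in \cite{witten} to be hard for the randomised SVD. Fix $k\ge2$, let all entries
be observed, and take $\Ym=\diag(a\Imat_k,\Imat_N)$ with $a>1$ and $N\ge2k$. Then
$\sigma_{k+1}=1$ and $\tau^2=N$. Split $\Omegam$ into its first $k$ rows $\Omegam_1$ and
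the remaining rows $\Omegam_2$. The range of $\Pim$ is that of $\Ym^s\Omegam$, so by the
Woodbury identity the leading $k\times k$ block of $\Pim^\bot$ has trace
\[
 t=\tr\Bigl[\bigl(\Imat_k+a^{2s}\Omegam_1(\Omegam_2^T\Omegam_2)^{-1}\Omegam_1^T
 \bigr)^{-1}\Bigr]\in(0,k].
\]
Taking the rows of $\Omegam$ from one infinite sequence, we have
$\Omegam_2^T\Omegam_2/N\to\Imat_{2k}$ almost surely as $N\to\infty$.

\subsection{Without (A)}
Let $a=2$, $\lambda=1$ and $q\ge1$. Then $\|\Pim^\bot\Zm\|_F^2=t>0$ whereas
$\Pim^\bot\Zh=0$, so $\E|\Zm_{ij}-\Zh_{ij}|>0$ for some $(i,j)$. Now $\Delta$ equals
$\langle\Xm,\Zm-\Zh\rangle$ plus a bounded term not involving $\Xm$. Letting
$\Xm_{ij}\to\infty$ sends $\E|\Delta|$ to infinity and leaves the right side of
\eqref{eqn:claim} unchanged.

\subsection{Without (B)}
Let $\Xm=\Ym$, $a=2$, $\lambda=0$ and $q\ge1$. Then
$2\Delta=\|\Pim^\bot\Ym\|_F^2=\tr\Pim^\bot+3t=N-k+3t$. By bounded convergence
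$\E t\to k$, so $\E\Delta>N/2$ for large $N$, contrary to \eqref{eqn:main}. By
continuity the same is true for small $\lambda>0$.

\subsection{Without (C)}
Let $\Xm=\Ym$, $a=N$, $\lambda=1$ and $q=0$. Here $f_\lambda=g$, so \eqref{eqn:strong}
gives $2\Delta\ge\|\Pim^\bot\Zm\|_F^2=(N-1)^2t$. Almost surely
$Nt\to\tr[(\Omegam_1\Omegam_1^T)^{-1}]$, and this inverse Wishart trace has mean
$k/(k-1)$ \cite[Proposition 10.2]{halko}. By Fatou's lemma,
\[
 \liminf_{N\to\infty}\frac{\E\Delta}{N}\ge\frac{k}{2(k-1)}>\frac12,
\]
whereas the right side of \eqref{eqn:main} is $N/2+\mathcal{O}(\sqrt N)$.

In the first and third examples $\Zm$ and $\Zh$ already have rank at most $k$, so
truncating the SVDs does not rescue \eqref{eqn:claim}.

\section{Conclusions}\label{sec:conclusion}

Viewing the randomised step as an exact minimisation over a subspace gives a short
proof of the bound of \cite{dhanjal} under (A), (B) and (C), and a corrected bound in
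all other cases. As in \cite{dhanjal}, the estimates concern a single step with a
Gaussian test matrix. Lemma \ref{lem:compare} below holds for every orthogonal
projector, so an extension to warm starts would only require a substitute for
Lemma \ref{lem:gauss}.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

The error is governed by the quantity $d\ge0$ defined by
\[
 d^2=\sum_{i\le k}\sigma_i^2\|\Pim^\bot\uv_i\|^2 .
\]
The first lemma is deterministic. Its starting point, that $\Zh$ solves a problem
restricted to a subspace, is known; see \cite[Proposition 1]{oh} and \cite{hsieh,yao}.

\begin{lemma}\label{lem:compare}
Under {\rm(A)} and {\rm(B)}, $|\Delta|\le\|\Ym-\Zm\|_F\,d+\frac12d^2$.
\end{lemma}

\begin{proof}
If $\Wm=\Pim\Wm$ then $\|\Ym-\Wm\|_F^2=\|\Pim\Ym-\Wm\|_F^2+\|\Pim^\bot\Ym\|_F^2$. Hence
$\Zh=S_\lambda(\Pim\Ym)$, which is itself such a matrix, minimises $g$ among them. In
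particular $g(\Zh)\le g(\Pim\Zm)$. Put $\Dm=\Zm-\Zh$. Using \eqref{eqn:strong}, then
$\|\Pim\Zm\|_*\le\|\Zm\|_*$, and finally
$\Ym-\Zm=\sum_j\min(\sigma_j,\lambda)\uv_j\vv_j^T$, we obtain
\begin{equation}\label{eqn:chain}
\begin{split}
 \|\Dm\|_F^2\le2\bigl(g(\Zh)-g(\Zm)\bigr)
 &\le\|\Ym-\Pim\Zm\|_F^2-\|\Ym-\Zm\|_F^2\\
 &=\|\Pim^\bot\Ym\|_F^2-\|\Pim^\bot(\Ym-\Zm)\|_F^2\\
 &=\sum_j(\sigma_j^2-\lambda^2)_+\|\Pim^\bot\uv_j\|^2 .
\end{split}
\end{equation}
By (B) the last sum is at most $d^2$. By (A),
$f_\lambda(\Wm)=g(\Wm)-\frac12\|P_\omega^\bot(\Ym-\Wm)\|_F^2$, and so
\[
 \Delta=\Bigl[g(\Zh)-g(\Zm)-\tfrac12\|P_\omega^\bot(\Dm)\|_F^2\Bigr]
 -\langle P_\omega^\bot(\Ym-\Zm),\Dm\rangle .
\]
By \eqref{eqn:chain} the bracket lies in $[0,d^2/2]$ and $\|\Dm\|_F\le d$. The
Cauchy--Schwarz inequality completes the proof.
\end{proof}

The second lemma uses the familiar device of combining the samples so as to cancel
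unwanted leading directions \cite{rokhlin,halko}, applied to one singular vector at a
time as in \cite[Theorem 5]{saibaba}. Its last step is a scalar version of the power
scheme argument of \cite{halko}.

\begin{lemma}\label{lem:gauss}
For every $q\ge0$, $\E d^2\le k\mu^2$, and hence $\E d\le\sqrt k\,\mu$.
\end{lemma}

\begin{proof}
The vectors $\wv_j=\Omegam^T\vv_j$ are independent standard Gaussians in
$\mathbb{R}^{2k}$. Fix $i\le k$, and let $\hv$ be the component of $\wv_i$ orthogonal to
the other $k-1$ vectors among $\wv_1,\dots,\wv_k$. Then $\|\hv\|^2$ is chi-squared with
$k+1$ degrees of freedom, so $\E\|\hv\|^{-2}=1/(k-1)$. The projector $\Pim^\bot$
annihilates
\[
 (\Ym\Ym^T)^q\Ym\Omegam\frac{\hv}{\|\hv\|^2}
 =\sigma_i^s\uv_i+\sum_{j>k}\sigma_j^s\frac{\wv_j^T\hv}{\|\hv\|^2}\,\uv_j ,
\]
so $\sigma_i^s\|\Pim^\bot\uv_i\|$ is at most the norm of the last sum. As the $\wv_j$
with $j>k$ are independent of $\hv$, that sum has expected squared norm
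$\sum_{j>k}\sigma_j^{2s}\,\E\|\hv\|^{-2}=\mu^{2s}$. By Jensen's inequality and
$\|\Pim^\bot\uv_i\|\le1$,
\[
 \bigl(\E\,\sigma_i^2\|\Pim^\bot\uv_i\|^2\bigr)^s
 \le\E\,\sigma_i^{2s}\|\Pim^\bot\uv_i\|^2\le\mu^{2s}.
\]
Take $s$th roots and sum over $i\le k$.
\end{proof}

Only a scalar calculation remains.

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $\sigma_{k+1}=0$ then $\mu=0$, and the lemmas give $\E|\Delta|=0$. Otherwise rescale
$\Xm$, $\Ym$ and $\lambda$ so that $\sigma_{k+1}=1\le\lambda$; both sides of
\eqref{eqn:main} have degree two. Put $\nu=\sqrt{1+\tau^2/k}$. Since
$(\lambda-1)(\nu-1)\ge0$,
\[
 \|\Ym-\Zm\|_F^2\le k\lambda^2+\tau^2=k(\lambda^2+\nu^2-1)\le k(\lambda+\nu-1)^2 .
\]
Next, $\mu^2\le\nu$, because $k\ge2$ and $s\ge3$ give
\[
 \mu^{2s}\le\frac{\tau^2}{k-1}\le2(\nu^2-1)\le\nu^3\le\nu^s .
\]
(The third inequality is clear for $\nu\ge2$, and otherwise the difference is
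$\nu(\nu-1)^2+2-\nu>0$.) The two lemmas now yield
\begin{align*}
 \E|\Delta|&\le k\bigl[\lambda\mu+(\nu-1)\mu+\tfrac12\mu^2\bigr]
 \le k\bigl[\lambda\mu+\tfrac12(\nu-1)^2+\mu^2\bigr]\\
 &\le k\bigl[\lambda\mu+\tfrac12(\nu^2+1)\bigr]=k(\lambda\mu+1)+\tfrac12\tau^2 .
\end{align*}
As $\mu\le\theta$ and $1\le\lambda$, this proves \eqref{eqn:main}.
\end{proof}

\section{Proof of Theorem \ref{thm:general}}\label{app:general}

Here we use two further classical facts about the singular values $\hat\sigma_j$ of
$\Pim\Ym$. They satisfy $\hat\sigma_j\le\sigma_j$ by the minimax principle, and
$\sum_{j>k}\hat\sigma_j^2\le\|\Pim\Ym-\Am\|_F^2$ for every $\Am$ of rank at most $k$
\cite{eckart}. The second is applied as in the analysis of truncation in \cite{gu}.

\begin{proof}
Assume (A) for now. By Lemma \ref{lem:gauss} and $\mu\le\theta\sigma_{k+1}$, it is enough
to show
\begin{equation}\label{eqn:pointwise}
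 |\Delta|\le\lambda k\sigma_{k+1}+\lambda\sqrt k\,d+\tfrac12\tau^2+d^2 .
\end{equation}
If $\lambda\ge\sigma_{k+1}$, truncation has no effect, and \eqref{eqn:pointwise} follows
from Lemma \ref{lem:compare} with $\|\Ym-\Zm\|_F\le\lambda\sqrt k+\tau$ and
$\tau d\le\frac12(\tau^2+d^2)$.

Let $\lambda<\sigma_{k+1}$. The following argument covers the truncated versions too.
Each singular value of $\Zh$ is at most the corresponding one of $\Zm$. For
$\Wm\in\{\Zm,\Zh\}$ we have $\langle\Ym,\Wm\rangle=\|\Wm\|_F^2+\lambda\|\Wm\|_*$, and
therefore
\[
 \lambda\|\Zh\|_*\le\lambda\|\Wm\|_*\le f_\lambda(\Wm)\le g(\Wm)
 =\tfrac12\bigl(\|\Ym\|_F^2-\|\Wm\|_F^2\bigr)\le g(\Zh).
\]
Both values of $f_\lambda$ thus lie in an interval of length $\frac12\|\Ym-\Zh\|_F^2$.
Taking $\Am=\Pim\sum_{i\le k}\sigma_i\uv_i\vv_i^T$, we get
\begin{align*}
 2|\Delta|&\le\|\Pim^\bot\Ym\|_F^2+\|\Pim\Ym-\Zh\|_F^2
 \le\|\Pim^\bot\Ym\|_F^2+k\lambda^2+\sum_{j>k}\hat\sigma_j^2\\
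 &\le\sum_j\sigma_j^2\|\Pim^\bot\uv_j\|^2+k\lambda^2+\sum_{j>k}\sigma_j^2\|\Pim\uv_j\|^2
 =d^2+\tau^2+k\lambda^2 ,
\end{align*}
which implies \eqref{eqn:pointwise}.

Finally let $\Xm$ be arbitrary, with no truncation. Then $\Delta$ differs from its value
for $\Xm=\Ym$ by $\langle P_\omega(\Xm-\Ym),\Dm\rangle$. The chain \eqref{eqn:chain} uses
none of the three conditions and gives $\|\Dm\|_F^2\le d^2+\tau^2$. Lemma
\ref{lem:gauss} then gives $\E\|\Dm\|_F\le\sqrt{\tau^2+k\mu^2}$, which accounts for the
last term of the theorem.
\end{proof}

\end{document}
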